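# Critical Points for Sigmoidal Least-Squares Problems with Arbitrary Targets or Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Sontag says that the quadratic loss of a single-hidden layer tanh network with $r$ parameters has finitely many irreducible critical points, provided that there are at least $2r+1$ samples and that both inputs and targets are generic. This paper shows that either the hypothesis on the targets or the hypothesis on the sample size can be removed, but not both. For $2r$ or more generic inputs, *every* target vector gives a finite critical set. For generic data of *any* size $N$, with all weights and biases free, the irreducible critical points of positive loss are nondegenerate, have at most $N-2$ hidden units, and number at most $2^{N^4}$ over all widths together.

## 1 Introduction

Consider the problem of fitting a network

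$$\beta(x,v)=c_0+\sum_{i=1}^K c_i\tanh(A_iv+b_i),\qquad v\in\mathbb R^m,$$

to inputs $u_1,\dots,u_N$ and targets $y_1,\dots,y_N$. The vector $x=(A,b,c)$ has $r=K(m+2)+1$ entries. A local search for a good $x$ may stop at any critical point of

$$E(x)=\frac12\sum_{j=1}^N\bigl(\beta(x,u_j)-y_j\bigr)^2 .$$

Redundant units produce continua of critical points for trivial reasons. One therefore works on the set $\mathbb X_K$ of *irreducible* parameters: those for which $c_i\ne0$ and $A_i\neq0$ for $i\geq1$, and $(A_i,b_i)\ne\pm(A_{i'},b_{i'})$ for $i\neq i'$.

Sontag [15] proved that $E$ has finitely many critical points in $\mathbb X_K$ if $N\ge 2r+1$ and the data $(u,y)$ are generic. Two common situations fall outside this theorem. The targets may be far from generic, as are class labels or the outputs of another network. Or there may be many more parameters than samples. Both hypotheses are essential to the argument of [15]. Generic targets prevent $y$ from being a focal point of the set of attainable outputs, and the large sample allows $x$ to be recovered from its outputs.

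We ask whether sigmoidal nets actually need these hypotheses. Call a critical point *spurious* if its loss is positive. For generic inputs, the answer is as follows.

- If $N\ge2r$, there are no exceptional targets. The critical set is finite for every $y\in\mathbb R^N$ (Theorem 1).
- If $y$ is generic, no condition on $N$ is needed. The spurious critical points are nondegenerate and finite in number, and there are none in $\mathbb X_K$ when $K\geq N-1$ (Theorem 2).
- If both hypotheses are dropped, there can be continua of spurious irreducible critical points, with exponentially many units (Proposition 7.2).

The closest earlier work, apart from [15], is the following. Benning and Dereich [3] obtain a Morse property on the irreducible set for population losses with a random target function. Bottman, Cooper and Lerario [4] obtain one by adding a generic regularizer. For small samples, Cooper [5] shows that the zero-loss set is generically a manifold. Nguyen and Hein [12] prove global optimality of critical points of nets with a layer of width at least $N-1$, *assuming* rank or nondegeneracy conditions. Some restriction is needed, since spurious local minima occur at arbitrarily large widths [6]. The papers [9, 14, 18] describe reducible critical points in terms of irreducible ones, whose number they leave undetermined.

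Our main tool is Ax's theorem [2] on algebraic relations among exponentials. Transcendence arguments along arcs of critical points have recently been used for Gaussian mixtures [1, 13]. Here the trainable biases are the main obstacle. An arc along which the slopes $A_i$ are fixed satisfies purely algebraic equations, about which Ax's theorem says nothing. We treat such arcs by going to infinity, in the spirit of the isotropic quadric of [7]. For small samples, we deform the inputs while holding the residuals fixed, and apply Ax's theorem a second time to this deformation.

Section 2 sets up notation, and Section 3 treats arbitrary targets. Section 4 constructs the deformation, Section 5 analyzes it, and Section 6 deduces the result for arbitrary sample sizes. Section 7 gives examples. Two appendices state the facts used from differential algebra and from the theory of definable sets.

## 2 The Critical Point Equations

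We regard $u$ as an $N\times m$ matrix, write $U=(u\mid\mathbf 1)$, and let $\mathcal U$ be the column space of $U$. Products and functions of $N$-vectors are taken coordinatewise, and a dot between vectors is the standard bilinear form. With $w_i=(A_i,b_i)^T$, put

$$t_i=Uw_i,\quad z_i=\tanh t_i,\quad e_i=\exp(2t_i)=\frac{1+z_i}{1-z_i},\quad \rho_j=\beta(x,u_j)-y_j,\quad \pi_i=\rho\,(1-z_i^2).$$

A parameter $x\in\mathbb X_K$ is critical exactly when

$$\rho\cdot\mathbf 1=0,\qquad \rho\cdot z_i=0,\qquad U^T\pi_i=0\qquad(i=1,\dots,K).\tag{1}$$

A set is *thin* if it is a finite union of embedded analytic submanifolds of positive codimension ("finitely analytically thin" in [15]).

The quantities above will often be elements of a field of functions. We then write

$$d\tau_{ij}=\frac{dz_{ij}}{1-z_{ij}^2}=\frac{de_{ij}}{2e_{ij}},\qquad \omega_{ij}=d\tau_{ij}-dt_{ij}$$

for Kähler differentials, and $D\tau_{ij}=Dz_{ij}/(1-z_{ij}^2)$ for a derivation $D$. An ordinary partial derivative satisfies $D\tau=Dt$, but an abstract derivation need not. For an integer array $\lambda$, we write $e^\lambda=\prod e_{ij}^{\lambda_{ij}}$.

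**Fact 2.1** (Fukumizu [8]) For $x\in\mathbb X_K$, the $r$ components of $\nabla_x\beta(x,\cdot)$ are linearly independent functions on $\mathbb R^m$. □

**Fact 2.2** ([15], proof of Theorem 1) Let $\mathcal P$ be an analytic manifold of dimension less than $N$. Let $\varphi$ be analytic on $\mathcal P\times\mathbb R^m$, with $\varphi(p,\cdot)\not\equiv0$ for each $p$. Then for almost every $u$, no $\varphi(p,\cdot)$ vanishes at all of $u_1,\dots,u_N$. □

**Lemma 2.3** Let $M$ be an $N\times q$ matrix with entries algebraically independent over $\mathbb Q$, and let $R\subseteq\mathbb Q^N$ be a subspace of dimension $\ell$. Then the vectors $\lambda^TM$, $\lambda\in R$, span a space of dimension $\min(\ell,q)$.

*Proof.* A basis of $R$ gives an $\ell\times q$ matrix whose entries are again algebraically independent. ■

In particular, suppose that $u$ has algebraically independent entries and $A_i\ne0$. The zero-sum rational vectors orthogonal to $t_i$ then form a space of dimension less than $m$. So *$t_i$ takes no value more than $m$ times, and it takes at least three values if $N\ge m+2$.*

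## 3 Arbitrary Targets

**Theorem 1** *Let $N\ge2r$. There are an integer $\kappa$ and a thin set $B\subset\mathbb R^{Nm}$ such that, for each $u\notin B$ and every $y\in\mathbb R^N$, the loss has at most $\kappa$ critical points in $\mathbb X_K$.*

The proof uses two lemmas, according to whether or not the slopes move along an arc of critical points. A dot above a letter denotes the derivative in $s$.

**Lemma 3.1** Let $u$ have algebraically independent entries, let $y$ be arbitrary, and let $x(s)$ be an analytic arc of critical points in $\mathbb X_K$. Then for each $j$,

$$\rho_j\sum_i c_i(1-z_{ij}^2)\dot A_i=0 .$$

*Proof.* Work in the field of meromorphic functions of $s$, with differentials over $\mathbb R$. Put $P_{ij}=c_i\pi_{ij}$. The loss is constant on the arc, so (1) gives

$$0=dE=\sum P_{ij}\,d\tau_{ij},\qquad \sum P_{ij}\,dt_{ij}=\sum_ic_i(U^T\pi_i)\cdot dw_i=0 .$$

Hence $\sum P_{ij}\omega_{ij}=0$. Let $L$ be the space of rational $K\times N$ matrices $\lambda$ with $\sum\lambda_{ij}\dot t_{ij}\equiv0$. By Fact A.1(a), $P(s)\in L\otimes\mathbb R$ for all $s$.

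Fix $s$. For inputs $u'$ near $u$, consider the linear map $\lambda\mapsto\lambda U'$ on $L\otimes\mathbb R$. Its minors are polynomials in $u'$ with rational coefficients, so its rank is maximal, and hence locally constant, at $u$. Therefore $P(s)$ extends to an analytic family $P(u')\in L\otimes\mathbb R$ with $P(u')U'=0$.

Differentiate with respect to the $l$th coordinate of $u_j$, multiply row $i$ by $\dot w_i$, and sum over $i$. The derivative of $P(u')$ lies in $L\otimes\mathbb R$, so it contributes nothing. What remains is $\sum_iP_{ij}\dot A_{il}=0$. ■

**Lemma 3.2** Let $N\geq r$, let $O\subseteq\mathbb R^{Nm}$ be open and connected, and let $I$ be an open interval. Suppose that $y(u)$ is analytic on $O$, and that $x(u,s)\in\mathbb X_K$ is analytic on $O\times I$ and critical for the data $(u,y(u))$. If $\dot A\equiv0$, then $\dot\rho\equiv0$.

*Proof.* Let $k\subset F$ be the fraction fields of the analytic functions on $O$ and on $O\times I$. Then $k$ contains $u$, $y$, $A$, the functions $\exp(2A_iu_j)$, and the critical value $V(u)$.

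Suppose that $\dot\rho_{j_0}\not\equiv0$. Then $\rho_{j_0}$ is transcendental over $k$, so there is a place of $F$ over $k$, with values in $\bar k\cup\{\infty\}$, sending $\rho_{j_0}$ to $\infty$. Write $|\cdot|$ for the associated valuation, which is trivial on $k$. Put $\mu=\max_j|\rho_j|>1$.

Let $\partial_l$ denote the derivative with respect to $v_l$. Since $x$ is critical,

$$\frac{\partial V}{\partial u_{jl}}=\rho_j\,\partial_l\beta(x,u_j)-\rho\cdot\frac{\partial y}{\partial u_{jl}},\qquad\text{so that}\qquad |\rho_j\,\partial_l\beta(x,u_j)|\le\mu .\tag{2}$$

Let $S_i=\{j:|z_{ij}|>1\}$, and call the indices in $\bigcup_i S_i$ *singular*. Put $X_i=\exp(2b_i)$. Then $j\in S_i$ exactly when $X_i\exp(2A_iu_j)$ has residue $-1$. Thus $t_i$ is constant on $S_i$, which therefore has at most $m$ elements, and the corresponding rows of $U$ are independent. By (1), each $\pi_{ij}$ with $j\in S_i$ is a $k$-linear combination of the $\pi_{ij'}$ with $j'\notin S_i$. So $|\pi_{ij}|\le\mu$, and

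$$|\rho_j|<\mu\quad\text{for every singular }j.\tag{3}$$

We next extract the leading part of the network. Let $\Gamma\subset k^m$ be the group generated by the $2A_i$. The exponential polynomials $\sum_{\alpha\in\Gamma} p_\alpha \exp(\alpha v)$ over a field form an integral domain. Let $q$ be the product of the factors $X_i\exp(2A_iv)+1$, each divided by $X_i$ if $|X_i|>1$. The exponential polynomial $\beta q$ is nonzero. Let $\gamma$ be a coefficient of it with $|\gamma|$ maximal, and write $\beta=\gamma p/q$.

Taking residues of coefficients gives nonzero exponential polynomials $\bar p,\bar q$ over $\bar k$. The index $j$ is singular exactly when $\bar q(u_j)=0$. The coefficients of $p$ and $q$ lie in $\mathbb Q(X,c/c_1)$, which has transcendence degree at most $2K$. Hence their residues, together with $A$, generate a field $k_1\subset\bar k$ of transcendence degree at most $2K+mK=r-1$ over $\mathbb Q$.

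By (3), $\mu$ is attained at a nonsingular index, so $1<\mu\le|\gamma|$. Put $g=\bar p/\bar q$. The residue of $\rho_j/\gamma$ is $g(u_j)$ for nonsingular $j$, and is $0$ for singular $j$. Since $\sum\rho_j=0$ and $g\neq0$, the function $g$ is not constant.

It follows that $\partial_lg\ne0$ for some $l$. Otherwise, comparing leading terms for a total order on $\Gamma$ would show that $\bar p-a\bar q$ has the same leading exponent as $\bar q$ for every $a\in\bar k$, which is impossible.

Dividing (2) by $\gamma^2$ gives $g(u_j)\,\partial_lg(u_j)=0$ for nonsingular $j$. So the nonzero exponential polynomial

$$h=\bar p\,\bar q\,(\bar q\,\partial_l\bar p-\bar p\,\partial_l\bar q),$$

whose coefficients and exponents lie in $k_1$, vanishes at every $u_j$.

The exponents of $h$ are distinct, so its derivatives cannot all vanish at $u_j$. Choose a derivative $h_j$, possibly of order zero, with $h_j(u_j)=0$ and $\nabla h_j(u_j)\ne0$. Extend the derivations $\partial/\partial u_{jl}$ to $\bar k$. Among their $\bar k$-linear combinations, those vanishing on $k_1$ form a subspace of codimension at most $r-1$. Each $D$ in this subspace satisfies the $N$ independent conditions $\nabla h_j(u_j)\cdot Du_j=0$. Hence $N\le r-1$, a contradiction. ■

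*Proof of Theorem 1.* By Fact B.1, there is a $\kappa$ such that every finite critical set has at most $\kappa$ points. So the set $B$ of inputs for which some target has an infinite critical set is definable. It suffices to show that $B$ has empty interior.

If it does not, definable choice and cell decomposition give analytic maps $y(u)$ and $x(u,s)$ as in Lemma 3.2, with $\dot x$ nowhere zero.

Suppose that $\dot A\equiv0$. Then $\dot\rho\equiv0$, so every $u_j$ is a zero of $v\mapsto\dot x\cdot\nabla_x\beta(x,v)$.

Suppose instead that $\dot A\not\equiv0$. For almost every $u\in O$, Lemma 3.1 applies and we may pick $s$ with $\dot A\ne0$. For each $j$, either $\rho_j$ or the sum in that lemma vanishes identically in $s$. So every $u_j$ is a zero of

$$v\mapsto\bigl(\dot x\cdot\nabla_x\beta(x,v)\bigr)\,\Bigl\|\sum_ic_i\tanh'(A_iv+b_i)\dot A_i\Bigr\|^2 .$$

In both cases the function is not identically zero, by Fact 2.1. After normalizing $\|\dot x\|=1$, it belongs to an analytic family with $2r-1<N$ parameters. This contradicts Fact 2.2. ■

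**Remark 3.3** The Khovanskii estimate in Section 6.1 of [15] uses genericity only to know that the critical set is finite. So for $N\ge2r+1$ and $u\notin B$, its bound $2^{8(NK)^2}$ holds for every target. Some condition on $u$ is unavoidable: if the inputs lie in a hyperplane, no critical point is isolated. □

## 4 Moving the Inputs with Fixed Residuals

From now on $N$ is arbitrary.

**Definition 4.1** A *configuration* for the data $(u,y)$ is a tuple $(\rho,w_1,\dots,w_K)$, $K\geq1$, which satisfies (1), has all $\rho_j\ne0$, all $A_i\ne0$, and $w_i\ne\pm w_{i'}$ for $i\neq i'$, and is such that

$$y+\rho\in W:=\operatorname{span}(\mathbf 1,z_1,\dots,z_K).$$

It is *regular* if $\mathbf 1,z_1,\dots,z_K$ are linearly independent and each matrix $H_i=U^T\operatorname{diag}(\pi_iz_i)\,U$ is nonsingular. □

**Proposition 4.2** For each $K$, the data that admit a nonregular configuration with $K$ units form a thin set.

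The proof occupies this section and the next. If the statement fails, Fact B.1 gives a connected open set of data carrying an analytic family of nonregular configurations. Let $F$ be the fraction field of the analytic functions on this set. It is enough to prove that the family is regular over $F$.

Since $0\neq\pi_i\perp\mathcal U$, we have

$$d:=N-m-2\ge0 .$$

Let $L$ be the space of rational matrices $\lambda$ for which $\sum\lambda_{ij}t_{ij}$ is constant. By Fact A.1(a), the relations among the $\omega_{ij}$ in $\Omega_{F/\mathbb R}$ are given by $L\otimes F$. The $du_{jl}$ are independent modulo the $\omega_{ij}$, because the partial derivatives annihilate every $\omega_{ij}$.

**Lemma 4.3** If $\mathbf 1,z_1,\dots,z_K$ are dependent, then $e^\lambda\in\mathbb R$ for some nonzero integer matrix $\lambda$ with zero row sums.

*Proof.* Let $\gamma_0\mathbf 1+\sum\gamma_iz_i=0$ be a nontrivial relation, and put $P_{ij}=\gamma_i\pi_{ij}$. By (1),

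$$\sum P_{ij}\,d\tau_{ij}=-\sum_i\gamma_iz_i\cdot d\rho=\gamma_0\mathbf 1\cdot d\rho=0,\qquad \sum P_{ij}\,dt_{ij}=\sum P_{ij}A_i\,du_j .$$

So $\sum P_{ij}\omega_{ij}$ is a combination of the $du_{jl}$, and hence vanishes. Thus $P\in L\otimes F$. As $P$ is nonzero and has zero row sums, $L$ also has such an element. ■

**Lemma 4.4** Let $\partial$ be an $F$-linear combination of the $\partial/\partial y_j$. If $\partial\rho=0$, then $\partial w_i=0$ for all $i$.

*Proof.* Drop the index $i$, and take differentials over the constants of $\partial$. Then $\pi\cdot d\tau=d(\rho\cdot z)=0$ and $\pi\cdot dt=0$. By Fact A.1(a), and since $\pi\cdot\mathbf 1=0$, we have $\pi\in R\otimes F$, where $R$ consists of the zero-sum rational vectors orthogonal to $\partial t$.

If $\partial A\ne0$, Lemma 2.3 shows that $\dim R<m$ and that $\lambda\mapsto\lambda^Tu$ is injective on $R\otimes F$. This contradicts $\pi^Tu=0$. So $\partial A=0$.

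If $\partial b\ne0$, rescale so that $\partial b=1$. Then $\partial z=1-z^2$, and repeated differentiation of $U^T\pi=0$ gives $U^T(\pi z^p)=0$ for all $p\ge0$. So the rows of $U$ indexed by a level set of $z$ are dependent. This is impossible, since a level set has at most $m$ elements. ■

**Lemma 4.5** For each $j,l$ there is a derivation $D_{jl}$ of $F$ over $\mathbb R$ which acts on $u$ as $\partial/\partial u_{jl}$ and satisfies

$$D_{jl}\rho=0,\qquad D_{jl}\tau_i\in\mathcal U\quad(i=1,\dots,K).$$

*Proof.* Consider the map $\partial\mapsto\partial\rho$ on the $F$-span of the $\partial/\partial y_{j'}$. Here $\partial\tau_i=U\partial w_i\perp\pi_i$, so (1) shows that the image lies in $W^\perp$. If $\partial$ is in the kernel, then $\partial z_i=0$ by Lemma 4.4, and hence $\partial y\in W$. So the kernel has dimension at most $\dim W$, and the image is all of $W^\perp$.

Put $\partial'=\partial/\partial u_{jl}$. The assignments $du\mapsto\partial'u$ and $\omega\mapsto-\partial't$ respect all linear relations among these forms. They are therefore realized by a derivation $D_0$. It satisfies

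$$D_0\tau_i=D_0t_i-\partial't_i=U(D_0w_i-\partial'w_i)\in\mathcal U.$$

By (1) again, $D_0\rho\in W^\perp$. Choose $\partial$ as above with $\partial\rho=D_0\rho$, and set $D_{jl}=D_0-\partial$. ■

## 5 Absence of Multiplicative Relations

Extend the $D_{jl}$ to $\bar F$, and let $C$ be their common field of constants. It is algebraically closed and contains $\mathbb R(\rho)$. The entries of $u$ are algebraically independent over $C$. We will show that no monomial as in Lemma 4.3 lies in $C$.

By (1), each $z_i$ lies on the $C$-variety

$$Q=\{z:\ \rho\cdot z=\rho\cdot z^2=0\}.$$

As $z_i$ is not a multiple of $\mathbf 1$, the vectors $\rho$ and $\rho z_i$ are independent. So the tangent space of $Q$ at $z_i$ has dimension $N-2$. Moreover, the columns of $u$ lie in $\pi_i^\perp$. Therefore

$$\operatorname{trdeg}\bigl(z_i/C\bigr)\le N-2,\qquad \operatorname{trdeg}\bigl(u/C(z_i)\bigr)\le m(N-1),\qquad \operatorname{trdeg}\bigl(z_i/C(u)\bigr)\le d.\tag{4}$$

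The third inequality follows from the first two, and equality in it forces equality in both.

### 5.1 A Second Application of Ax's Theorem

Adjoin indeterminates $h_1,\dots,h_N,\ \xi_1,\dots,\xi_m,\ \theta$. Let $D=\sum h_j\xi_lD_{jl}$, with $Dh=D\xi=0$ and $D\theta=1$. Then $Du=h\xi^T$, so the $N\times(m+1)$ matrix

$$M=(\,u-\theta h\xi^T\mid h\,)$$

is constant for $D$. Its entries are algebraically independent, and its columns together with $\mathbf 1$ span a space containing $\mathcal U$. We may thus adjoin $(m+1)$-vectors $a_i$ with

$$D\tau_i\equiv M\,Da_i\pmod{\mathbf 1}.$$

Let $C'$ be the field of constants of $D$ in the enlarged field, and put $k=C'(\theta)$. Then $k\supset C(u)$ and $C'\cap\bar F=C$.

Write $\hat e_i=(e_{ij}/e_{i1})_j$. Take any ordered list of distinct units. For a unit $i$ in the list, let $R_i$ be the space of zero-sum $\lambda\in\mathbb Q^N$ such that $\lambda\cdot D\tau_i$ is a sum of terms $\lambda'\cdot D\tau_{i'}$, with $i'$ earlier in the list and $\lambda'$ rational of zero sum. Put $\ell_i=\dim R_i$ and $\nu_i=N-1-\ell_i$.

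**Lemma 5.1** For every list and every $i$ in it,

$$\operatorname{trdeg}\bigl(a_i/k(\text{earlier }a)\bigr)=\max(m+1-\ell_i,\,0),\qquad \operatorname{trdeg}\bigl(\hat e_i/k(\text{earlier }\hat e)\bigr)=\min(\nu_i,\,d).$$

*Proof.* For $\lambda\in R_i$, the element $\lambda^TMa_i$ lies in $k(\text{earlier }a)$. If $\lambda$ is integral, $e_i^\lambda$ is algebraic over $k(\text{earlier }\hat e)$. With Lemma 2.3 and (4), this shows that each left-hand side is at most the right-hand side. The two right-hand sides add up to $\nu_i$.

For zero-sum integer $\lambda$ we have $De_i^\lambda=2e_i^\lambda D(\lambda^TMa_i)$. The elements $\lambda^TMa_i$ span a $\mathbb Q$-space of dimension $\sum\nu_i$ modulo $C'$. Since $\operatorname{trdeg}(k/C')=1$, Fact A.1(b) shows that the $a_i$ and $\hat e_i$ together have transcendence degree at least $\sum\nu_i$ over $k$. So all the bounds are attained. ■

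### 5.2 One Unit

**Lemma 5.2** Equality holds throughout (4). Moreover, for each unit (whose index we drop):

1. the $z_j^2$ are nonzero and distinct, and $\sum\pi_j/z_j\ne0$;
2. $\rho\cdot(\varepsilon z)\ne0$ for every $\varepsilon\in\{\pm1\}^N$ other than $\pm\mathbf 1$;
3. $\pi\cdot\eta\ne0$ for every $\eta\in C^N$ that is not a multiple of $\mathbf 1$;
4. $H$ is nonsingular.

*Proof.* Take the list consisting of this unit alone, and suppose that $\ell\ge m+1$. Lemma 2.3 gives $Da=0$, so $D_{jl}\tau=\alpha_{jl}\mathbf 1$ for scalars $\alpha_{jl}$. Applying $D_{jl}$ to $u^T\pi=0$ shows that $2\alpha_{jl}\,u^T(\pi z)$ is $\pi_j$ times the $l$th coordinate vector. Hence $\alpha_{jl}\ne0$ and $m=1$.

The coordinates of $z$ are then distinct. Repeated application of $D_{jl}/\alpha_{jl}$ to $\pi\cdot\mathbf 1=0$ gives $\pi\cdot z^p=0$ for all $p$, so $\pi=0$, which is false. Thus $\ell\le m$, and Lemma 5.1 gives equality in (4).

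Consequently $z$ is a generic point, over $C$, of an irreducible component of $Q$. We use this in two ways.

- (i) If a polynomial over $C$ vanishes at $z$, its gradient there lies in $\operatorname{span}(\rho,\rho z)$.
- (ii) The connected group of maps $z\mapsto\alpha z+\alpha'\mathbf 1$ preserves $Q$, and hence each component. So a rational identity over $C$ satisfied by $z$ is satisfied by $\alpha z+\alpha'\mathbf 1$, for indeterminates $\alpha,\alpha'$.

If $z_j=z_{j'}$ with $j\neq j'$, then (i) shows that $z$ is constant on the remaining indices. So $t$ takes at most two values, contrary to the remark after Lemma 2.3. Thus the $N\geq3$ coordinates are distinct. By (ii), none of $z_j$, $z_j+z_{j'}$ and $\sum\rho_j/z_j$ can vanish. Since $\sum\pi_j/z_j=\sum\rho_j/z_j$, Part 1 follows.

Suppose that $\rho\cdot(\eta z)=0$, where $\eta\in C^N$ is not a multiple of $\mathbf 1$. By (i), $\eta$ is a nonconstant affine function of $z$, so it has distinct coordinates. This proves Part 2.

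If $\pi\cdot\eta=0$, then (ii) gives $\rho\cdot(\eta z)=\rho\cdot(\eta z^2)=0$. By (i), both $\eta$ and $\eta z$ are affine functions of $z$. The $z_j$ are then roots of one quadratic equation, which is impossible. This proves Part 3.

By Part 1, the form $\operatorname{diag}(\pi z)$ is nondegenerate on $\pi^\perp$. As $2\le m+1\le N-1$, some nondegenerate $(m+1)$-dimensional subspace of $\pi^\perp$ contains $\mathbf 1$. By equality in (4), the columns of $u$ are independent generic points of $\pi^\perp$ over $C(z)$. So $\mathcal U$ is such a subspace, which is Part 4. ■

By Part 4, the space

$$T_i=\{\eta:\ \pi_i\cdot\eta=0,\ \ U^T(\pi_iz_i\eta)=0\}$$

has dimension $d$. By (1), every derivation $D'$ vanishing on $C(u)$ has $D'\tau_i\in T_i$.

### 5.3 Several Units

**Lemma 5.3** If the vectors $\pi_i$, $i\in S$, are proportional, then no nontrivial monomial in the $e_{ij}$, $i\in S$, lies in $C$.

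*Proof.* Say that $1\in S$. Put $f=1-z_1^2$, so that $1-z_i^2=\mu_if$ with $\mu_i\neq0$. The $\mu_i$ are distinct. Indeed, $\mu_i=\mu_{i'}$ gives $z_{i'}=\varepsilon z_i$ for a sign vector $\varepsilon$, and Lemma 5.2(2) then gives $w_{i'}=\pm w_i$.

Let $Y$ be the $C$-variety of tuples $(z_i,\mu_i)_{i\in S}$ with $z_i\in Q$, $\mu_1=1$ and $1-z_i^2=\mu_i(1-z_1^2)$. Consider a tangent vector $(z_i',\mu_i')$ at our point with $z_1'=0$. It has $z_i'=-\mu_i'f/(2z_i)$ and $\rho\cdot z_i'=0$, so it vanishes by Lemma 5.2(1). The tangent space therefore has dimension at most $N-2$. Our point has transcendence degree at least $N-2$, so it is generic in every irreducible $C$-subvariety of $Y$ that contains it.

Now consider the power series

$$z_i(s)=\frac{z_i}{\sqrt{1+\mu_is}},\qquad \mu_i(s)=\frac{\mu_i(1+s)}{1+\mu_is}.$$

They define a point of $Y$, because $1-z_i(s)^2=\mu_i(f+s\mathbf 1)/(1+\mu_is)$. This point specializes to ours at $s=0$. The two points therefore satisfy the same equations over $C$.

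If $e^\lambda\in C$, the corresponding monomial in the $z_i(s)$ is thus independent of $s$. Its logarithmic derivative gives

$$\sum_{i\in S}\frac1{\sqrt{1+\mu_is}}\ \sum_j\frac{\lambda_{ij}z_{ij}}{f_j+s}=0 .$$

The square roots are linearly independent over $\bar F(s)$, the $f_j$ are distinct, and $z_{ij}\neq0$. Hence $\lambda=0$. ■

**Lemma 5.4** If $d\ge1$ and $0\ne\lambda\in\mathbb Z^N$, then $e_i^\lambda$ is transcendental over $C(u)$.

*Proof.* Drop the index $i$. By equality in (4), the vectors $D'\tau$ fill $T$ as $D'$ ranges over the derivations of $C(u,z)$ over $C(u)$. If $e^\lambda$ is algebraic over $C(u)$, then $\lambda\perp T$. That is,

$$\lambda/(\pi z)=\alpha/z+\eta,\qquad\eta\in\mathcal U .$$

Pairing with $\pi$ and using Lemma 5.2(1) shows that $\alpha$, and hence $\eta$, is defined over $C(z)$. But $\mathcal U/\mathbf 1$ is a generic $m$-dimensional subspace of $\pi^\perp/\mathbf 1$ over $C(z)$, and $m<N-2$. So $\eta$ is a multiple of $\mathbf 1$.

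Thus $\lambda\in\operatorname{span}(\pi,\pi z)$. Every derivation over $C$ then annihilates $e^\lambda$, so $e^\lambda\in C$. This contradicts Lemma 5.3. ■

**Lemma 5.5** If $\lambda$ is a nonzero integer matrix with zero row sums, then $e^\lambda\notin C$.

*Proof.* If $d=0$, all the $\pi_i$ lie on the line $\mathcal U^\perp$, and Lemma 5.3 applies.

Let $d\ge1$. Take a maximal list, say $1,\dots,p$, in which every $\ell_i=0$. If it contains all the units, we are done. Otherwise append another unit, labelled $0$. Then $\ell_0\ge1$. Put $k'=k(\hat e_1,\dots,\hat e_p)$.

*Case 1: $\ell_0\le m+1$.* By Lemma 5.1, $\operatorname{trdeg}(\hat e_0/k')=d$. Take a nonzero integer vector $\lambda'\in R_0$. Then $e_0^{\lambda'}$ is algebraic over $k'$, but transcendental over $C(u)$ by Lemma 5.4. With (4), this gives $\operatorname{trdeg}(z_0/k')\le d-1$, a contradiction.

*Case 2: $m+1<\ell_0<N-1$.* Now $\operatorname{trdeg}(\hat e_0/k')=\nu_0>0$. As $D'$ ranges over the derivations of $k'(z_0)$ over $k'$, the classes of $D'\tau_0$ therefore fill the $\nu_0$-dimensional space $R_0^\perp/\mathbf 1$. Since $\pi_0\cdot D'\tau_0=D'(\rho\cdot z_0)=0$, the vector $\pi_0$ is orthogonal to a rational vector that is not a multiple of $\mathbf 1$. This contradicts Lemma 5.2(3).

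*Case 3: $\ell_0=N-1$.* There are endomorphisms $B_i$ of $\mathbb Q^N/\mathbf 1$ with $D\tau_0\equiv\sum_{i=1}^pB_iD\tau_i$. So $Ma_0-\sum B_iMa_i$ is constant modulo $\mathbf 1$. By Lemma 5.1, the entries of $a_1,\dots,a_p$ are algebraically independent over $k$. Hence each $B_i$ preserves the column space of $M$ modulo $\mathbf 1$.

That space is generic over $\mathbb Q$, of dimension $m+1<N-1$. So $B_i$ preserves every subspace of this dimension, and is therefore a scalar $q_i$. After clearing denominators, we find that for each zero-sum $\lambda'$ a monomial of the form

$$e_0^{\lambda'}\prod_i e_i^{-q_i\lambda'}\tag{5}$$

lies in $C$.

Fix $i$ with $q_i\ne0$. By Lemma 5.1 and (4), $z_1,\dots,z_p$ have transcendence degree $pd$ over $k$. So the vectors $D'\tau_i$ fill $T_i$ as $D'$ ranges over the derivations vanishing on $k$ and on the other $p-1$ units. By (5), $D'\tau_0\equiv q_iD'\tau_i$ modulo $\mathbf 1$. Since $\pi_0\cdot D'\tau_0=0$, we get $\pi_0\perp T_i$, that is,

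$$\pi_0=\alpha\pi_i+\pi_iz_iU\zeta$$

for some $\alpha,\zeta$. Applying $U^T$ gives $H_i\zeta=0$, so $\zeta=0$. All the units occurring in (5) thus have proportional vectors $\pi$, contrary to Lemma 5.3. ■

Lemmas 4.3 and 5.5 show that $\mathbf 1,z_1,\dots,z_K$ are independent, and Lemma 5.2(4) shows that the $H_i$ are nonsingular. This proves Proposition 4.2. ■

## 6 Arbitrary Sample Sizes

**Theorem 2** *For all $m$ and $N$ there is a thin set of data outside which the following holds for every $K\geq1$. Each spurious critical point in $\mathbb X_K$ has a nonsingular Hessian, fits none of the samples exactly, and has $K\le N-2$. The number of these points, summed over all $K$, is at most $2^{N^4}$.*

*Proof.* Apply Proposition 4.2 to each subset $J$ of the samples and each $K\le N$. Outside a thin set, all the corresponding configurations are regular. There are then none with $K>N$, since from such a configuration one could select $N$ units that span $W$ together with $\mathbf 1$, obtaining a nonregular one.

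A spurious critical point whose residual has support $J$ gives a configuration for the data restricted to $J$. This is regular, and $W\perp\rho$. Hence $K+1\le|J|-1$.

Fix $K$, and consider the open set of triples $(x,u,y)$, $x\in\mathbb X_K$, on which $\mathbf 1,z_1,\dots,z_K$ are independent and the $H_i$ are nonsingular. In the coordinates $(x,u,\rho)$,

$$\nabla_xE=\bigl(\rho\cdot\mathbf 1,\ \ \rho\cdot z_i,\ \ c_iU^T\pi_i\bigr).$$

At a zero of this map, its derivative in $w_i$ is $(0,0,-2c_iH_i)$, and the derivative in $\rho$ of its first $K+1$ components is onto. So zero is a regular value. By the parametric form of Sard's theorem, for almost all data every critical point in this open set is nondegenerate.

The same applies to each subsample $J$. Thus, for almost all data on $J$, only finitely many parameters are critical for $J$ with all residuals nonzero. If $j\notin J$, almost every $y_j$ differs from their outputs at $u_j$. So for almost all data, every spurious critical point has full support and is nondegenerate. The data for which this fails for some $K\le N-2$ form a definable null set, which is thin.

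Finally, apply Fact B.2 to $\nabla_xE=0$. These are $r$ equations of degree at most $5$ in $x$ and the $z_{ij}$, and the $z_{ij}$ form a Pfaffian chain of length $NK$ and degree $2$. Spurious points exist only if $K,m\le N-2$. In that case $N\geq3$, and with $S=N^2-2N$ we have $NK\le S$ and $r\le S+1$. The total number is therefore at most

$$N\,2^{S^2/2}\,5^{S+1}(6N^2)^S\le 2^{S^2+4NS+4N^2}=2^{N^4}.$$ ■

**Remark 6.1** For each $K$ and almost all data, Sard's theorem also shows that the zero-loss set is empty or a submanifold of codimension $N$, along which the Hessian has rank $N$ (cf. [5]). So $E$ is generically a Morse–Bott function on $\mathbb X_K$, for all values of $m$, $N$ and $K$. □

**Corollary 6.2** Allow reducible parameters as well.

1. If $N\ge2r$ and $u$ is outside a thin set, then for every $y$ the critical points in $\mathbb R^r$ compute only finitely many functions.
2. For data as in Theorem 2, the spurious critical points of all widths together compute only finitely many functions.

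*Proof.* Given a critical point, absorb the constant units into $c_0$, merge the units that agree up to sign, and delete those with coefficient zero. The function and the residuals are unchanged. Each surviving unit comes from one with $c_i\ne0$, so (1) still holds. The result is the constant mean of $y$, or an irreducible critical point of no greater width. Now apply Theorem 1 to each width up to $K$, or apply Theorem 2. ■

## 7 Limits of the Results

Both examples below have $m=N-2$. Suppose that $\delta,t\in\mathbb R^N$ satisfy

$$\delta\cdot\mathbf 1=\delta\cdot t=\delta\cdot\cosh2t=\delta\cdot\sinh2t=0,\tag{6}$$

and choose inputs with $\mathcal U=\delta^\perp$. Then $t=Uw$ for some $w$, and (1) holds with $\rho=\delta\cosh^2t$ and $\pi=\delta$. If all $\delta_j$ and $t_j$ are nonzero, $H$ is nonsingular exactly when $\delta\cdot\coth t\ne0$.

The five functions $1,\ t,\ \cosh2t,\ \sinh2t,\ \coth t$ are linearly independent. So five generic points $t_j$ carry nonzero weights $\delta_j$ satisfying (6), with $\delta\cdot\coth t=1$. Call these five coordinates the *base*.

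**Proposition 7.1** For odd $N\ge7$ and $m=N-2$, a nonempty open set of data has a spurious critical point in $\mathbb X_{N-5}$.

*Proof.* Let $N=2p+5$. Add to the base $2p$ coordinates, half with $\delta_j=1$ and half with $\delta_j=-1$. On these take $t_j=\varepsilon_j=\pm1$, where $\sum\delta_j\varepsilon_j=0$. Each such $\varepsilon$ gives a solution of (6) with the same $\rho$ and with $\delta\cdot\coth t=1$.

The admissible $\varepsilon$ form a symmetric set spanning a space of dimension $2p-1$. So $2p$ of the resulting vectors $z$ are independent together with $\mathbf 1$. Give these units nonzero coefficients, and choose targets with residual $\alpha\rho$.

The determinant of the Hessian is a polynomial in $\alpha$. Its leading coefficient is the Gram determinant of $\mathbf 1,z_1,\dots,z_{2p}$ times $\prod\det(-2c_iH_i)$. For large $\alpha$ the critical point is therefore nondegenerate, and it persists under perturbation of the data. ■

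**Proposition 7.2** Let $N=6p+5$, with $p\ge1$, and $m=N-2$. There is a nonempty open set of inputs, each of which admits a target with a continuum of spurious critical points in $\mathbb X_{4^p}$.

*Proof.* Add to the base $2p$ blocks of three coordinates. On each block take $t=(1,2,3)$, and let $\delta$ be plus or minus the cross product of $t$ and $\sinh2t$, using each sign $p$ times. Then all $\delta_j\ne0$ and (6) holds. In addition, $\delta\cdot t=\delta\cdot\sinh2t=0$ on each block separately.

Consider these block equations together with the last three equations of (6). Their Jacobian in $t$ is block triangular. It has rank $2$ on each block and rank $3$ on the base, so it has full rank. The equations therefore remain solvable for all nearby $\delta\perp\mathbf 1$, that is, for all nearby inputs.

Reversing the sign of $t$ on any set of blocks preserves (6) and $\rho$. This gives $4^p$ units, distinct even up to sign, whose vectors $z$ span a space of dimension at most $2p+1<4^p$. Choose nonzero coefficients $c_i$, and targets with residual $\rho$. Moving $c$ along a linear relation among the $z_i$ gives a segment of critical points. ■

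**Remark 7.3** Theorem 2 has no analogue for general analytic architectures. Let $\beta=(v-a)^2p(v)$, where $p$ ranges over the polynomials of degree less than $N$. For generic data, setting $a=u_1$ and fitting the other samples exactly gives a line of distinct spurious critical functions. □

**Remark 7.4** Two constants are not determined here. The least sample size for Theorem 1 lies between $r$ and $2r$, since for $N<r$ some zero-loss sets have positive dimension. The width bound $N-2$ in Theorem 2 can be lowered in general by at most three, by Proposition 7.1. □

## A Some Facts about Derivations

For fields $C\subseteq F$ of characteristic zero, $\Omega_{F/C}$ is the space of Kähler differentials. Its dual is the space of derivations of $F$ over $C$. For a finitely generated extension, both have dimension $\operatorname{trdeg}(F/C)$. Derivations may take values in a larger field. They extend to field extensions, with arbitrary values on new indeterminates, so primitives can always be adjoined.

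**Fact A.1** Let $F$ be a field of characteristic zero with finitely many commuting derivations, and let $C$ be their common field of constants. Let $t_1,\dots,t_n\in F$ and $e_1,\dots,e_n\in F^*$ satisfy $De_a=2e_aDt_a$ for each of these derivations. Put $L=\{\lambda\in\mathbb Q^n:\lambda\cdot t\in C\}$.

(a) The $F$-linear relations among the forms $de_a/(2e_a)-dt_a$ in $\Omega_{F/C}$ are exactly the elements of $L\otimes F$.

(b) If $L\ne\mathbb Q^n$, then $\operatorname{trdeg}\bigl(C(t,e)/C\bigr)\ge n-\dim L+1$. □

Part (b) follows from Theorem 3 of [2]. Part (a) is the main step in its proof; see also [11], Proposition 3.7.

## B Some Facts about Definable Sets

"Definable" refers to the real field with exponentiation and restricted analytic functions, as in [15].

**Fact B.1** ([16, 17]) Definable sets admit finite decompositions into analytic cells, compatible with coordinate projections, on which given definable functions are analytic. In particular, a definable set with empty interior is thin. The finite members of a definable family of sets have bounded cardinality. A definable family of nonempty sets has a definable choice function. □

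**Fact B.2** (Khovanskii [10]) Let $f_1,\dots,f_s$ be analytic functions on $\mathbb R^n$, such that each $\partial f_a/\partial x_b$ is a polynomial of degree at most $\alpha$ in $x,f_1,\dots,f_a$. A system of $n$ polynomial equations of degree at most $\gamma$ in $x,f_1,\dots,f_s$ has at most

$$2^{s(s-1)/2}\,\gamma^n\,\bigl(n(\alpha+\gamma-1)+1\bigr)^s$$

nondegenerate real solutions. □
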